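# Which Equilibria of Generalized Nash Games Can a Lagrangian Method Compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim proposed to solve general generalized Nash games by giving each player a new Lagrangian and running a distributed primal-dual iteration on it. We determine what this approach can achieve when the Lagrangians range over all convex-concave functions that represent the players' problems. First, a regular equilibrium can be made asymptotically stable if and only if its index is $+1$. Second, convergence can be made global and linear whenever the best-response map deforms to zero through well-posed games. Neither monotonicity nor bounded strategy sets are needed. Third, one continuous Lagrangian formula works on a compact class of affine games exactly when the players can carry out such a deformation from their private data. Finally, for scalar players with binding constraints, it suffices to multiply each constraint by a positive function.

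## 1 Introduction

Consider $N\ge2$ players. Player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$, her rivals' strategies are $x^{-\nu}$, and $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. She solves

$$
\min_{x^\nu}\ \theta_\nu(x)\quad\text{subject to}\quad x^\nu\in\mathcal F_\nu(x^{-\nu}):=\{x^\nu\in\mathcal X_\nu: g^\nu(x)\le0\}. \tag{1}
$$

The constraints need not be shared. Let $f_\nu(x)$ equal $\theta_\nu(x)$ when $x^\nu$ is feasible and $+\infty$ otherwise. When (1) has a unique solution we denote it by $B_\nu(x^{-\nu})$, and we write $B=(B_1,\dots,B_N)$.

**Definition 1.** A profile $x^*$ is an *equilibrium* of this generalized Nash equilibrium problem (GNEP) if $x^{\nu,*}$ solves (1) at $x^{-\nu,*}$ for every $\nu$.

The first assumption is in force throughout. The second is used only to construct Lagrangians.

**Assumption 1.** Each $\mathcal X_\nu$ is closed and convex. The functions $\theta_\nu$ and $g_i^\nu$ are continuous on $\mathbb R^n$ and convex in $x^\nu$.

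**Assumption 2 (Well-posed best responses).** Each $\mathcal F_\nu$ is lower semicontinuous, each $B_\nu$ is defined and Lipschitz, and for some $\sigma>0$,

$$
f_\nu(p,y)\ge f_\nu(B_\nu(y),y)+\sigma\|p-B_\nu(y)\|^2\qquad\text{for all }p,y.
$$

We say that it holds *near* $x^*$ if it holds for $(p,y)$ in a neighborhood of $x^*$.

**Definition 2.** Let $B$ be continuous near an isolated equilibrium $x^*$. The *index* $\operatorname{ind}(x^*)$ is the Brouwer degree of $x-B(x)$ on a small ball around $x^*$.

An equilibrium is *regular* if Assumption 2 holds near it and $I-Z$ is nonsingular whenever each block row of $Z$ lies in the Clarke Jacobian of the corresponding $B_\nu$ at $x^*$. Its index is then the common sign of $\det(I-Z)$.

The premise of Kim [12] is that a better Lagrangian can make a distributed primal-dual method converge on general GNEPs. His Proximal-Perturbed Lagrangian (P-Lagrangian) is one choice among infinitely many. We ask: *which equilibria can be reached with some choice of Lagrangians, and on which classes of games can one formula succeed?*

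### 1.1 Motivating Examples

**Example 1 (Parity).** Two players choose vectors in $\mathbb R^d$ with costs

$$
\theta_\nu=\tfrac12\|x^\nu-2x^{-\nu}\|^2+\tfrac12\|x^{-\nu}\|^2
$$

and the vacuous constraint $g^\nu\equiv-1$. The unique equilibrium is $0$, and Assumptions 1–3 of [12] hold.

With zero initial multipliers, the exact primal step of [12] acts on each pair of coordinates by

$$
I-\operatorname{diag}(\gamma_1,\gamma_2)^{-1}\begin{pmatrix}1&-2\\-2&1\end{pmatrix}.
$$

This matrix has an eigenvalue above $1$ for all $\gamma_1,\gamma_2>0$. Along its eigenvector both costs increase and the iterates diverge. The descent and convergence claims of [12] therefore fail as stated, and we do not use them.

We will see that other Lagrangians give global convergence when $d$ is even, whereas none gives even local asymptotic stability when $d$ is odd.

**Example 2 (Two unrelated games).** Players 1 and 2 minimize their own scalar variables subject to $x^1\ge2x^2$ and $x^2\ge2x^1$, respectively. Players 3 and 4 play a separate copy of this game. No Lagrangians stabilize either copy alone. Yet the ordinary primal-dual method stabilizes both at once after the four constraints are multiplied by suitable positive functions.

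### 1.2 Literature Review

First-order methods for GNEPs typically rely on monotonicity together with shared constraints [10, 14, 22], or on a contraction condition [16]. Interior-point and augmented Lagrangian methods [6, 11] cover other games, but solve a coupled subproblem at each iteration. They lie outside the distributed scheme studied here.

For finite games, index $+1$ is known to be necessary for stability under broad classes of dynamics [4]. Govindan, Laraki and Pahl [8] prove a static converse by adding strategies to the game. Hart and Mas-Colell [9] rule out a universal uncoupled dynamic without memory. Other topological barriers concern global attraction to the whole equilibrium set [15, 19].

The closest work is that of Toonsi and Shamma [20], which builds on [18]. They locally stabilize isolated completely mixed equilibria by gradient play with auxiliary states, and show that no single such dynamic works in all games. They also show that in coordination games the players' own dynamics must then be unstable. In our setting each player's dynamics must come from a convex-concave Lagrangian of her own problem. Under this restriction we obtain exact criteria, both for single equilibria and for classes of games, as well as global convergence in nonlinear games.

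Several tools are borrowed. The general notion of a Lagrangian is Rockafellar's [17], and our construction starts from the proximal augmented Lagrangian [5]. Sign obstructions of the same kind appear in control theory as the odd-number limitation [21]. Feedback through filters that vanish at rest is used in [2, 18]. We combine such filters with the classical method of continuity and with separated time scales as in [7].

### 1.3 Our Contributions

- **An index theorem.** A regular equilibrium is asymptotically stable for some Lagrangians if and only if its index is $+1$. Necessity holds for all positive step sizes and without second derivatives.

- **Global convergence.** Every well-posed deformation of $B$ to zero yields explicit Lagrangians with global linear convergence. The construction does not use the location of the equilibrium.

- **The reach of a formula.** We characterize the compact classes of affine games on which a continuous formula succeeds. Every compact class of index $+1$ games has a formula if and only if there are two players and one of them has a scalar strategy.

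- **Stabilization by rescaling.** For scalar players with binding constraints, the index theorem holds with ordinary Lagrangians and rescaled constraints.

### 1.4 Notation and Outline of the Paper

*Notation.* Norms are Euclidean, $P_Y$ is the projection onto $Y$, and $\operatorname{Lip}$ denotes the Lipschitz constant. Let $\mathcal Z$ be the space of $n\times n$ matrices whose $N$ diagonal blocks vanish. We regard the block row $Z_\nu$ of $Z\in\mathcal Z$ as acting on $x^{-\nu}$. *Linear convergence* to $w^*$ means $\|w^k-w^*\|\le C\rho^k\|w^0-w^*\|$ with $\rho<1$.

*Outline.* Sections 2 and 3 describe the Lagrangians and the algorithm. Section 4 states the results, and Section 5 returns to the examples. Proofs are in the appendices.

## 2 Lagrangian Formulation

### 2.1 Lagrangians of a Player

**Definition 3.** A *Lagrangian* of player $\nu$ consists of finite-dimensional closed convex sets $Y_\nu\supseteq\mathcal X_\nu$ and $\Lambda_\nu$ and a function $\ell_\nu(x,\lambda^\nu)$. The function is convex in $x^\nu\in Y_\nu$, concave in $\lambda^\nu\in\Lambda_\nu$, and satisfies

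$$
\sup_{\lambda^\nu\in\Lambda_\nu}\ell_\nu(x,\lambda^\nu)=f_\nu(x)\qquad\text{whenever }x^\nu\in Y_\nu.
$$

The value $+\infty$ is allowed where $\mathcal F_\nu(x^{-\nu})$ is empty.

The ordinary Lagrangian $\theta_\nu+(\lambda^\nu)^Tg^\nu$ and the augmented Lagrangian are examples. So is the P-Lagrangian once its perturbation variable is minimized out, since it then equals $\theta_\nu+\lambda^Tg^\nu-c\|\lambda-\mu\|^2$ with $c>0$.

For fixed $x^{-\nu}$, the primal part of any saddle point of $\ell_\nu$ solves (1). A change of Lagrangian thus leaves every player's problem intact.

### 2.2 A Layered Proximal-Perturbed Lagrangian

Fix maps $\phi_1^\nu,\dots,\phi_J^\nu$ from rivals' strategies to $\mathbb R^{n_\nu}$. Give player $\nu$ free multipliers $u_1^\nu,\dots,u_J^\nu\in\mathbb R^{n_\nu}$, put $v_j=u_j^\nu-\phi_j^\nu(x^{-\nu})$, and define

$$
\ell_\nu(x,u^\nu)=\min_z\Big\{f_\nu(x^\nu+z,x^{-\nu})+\sum_jv_j^Tz+\tfrac12\|z\|^2\Big\}-\tfrac12\sum_{i<j}\|v_i-v_j\|^2. \tag{2}
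$$

As in [12], a perturbation $z$ is penalized and several multipliers are tied together by concave quadratic terms. The shifts $\phi_j^\nu$ are the new ingredient.

Write $\operatorname{prox}_\nu(p,y)$ for the minimizer of $f_\nu(\cdot,y)+\frac12\|\cdot-p\|^2$.

**Lemma 1.** *The function (2) is a Lagrangian with $Y_\nu$ and $\Lambda_\nu$ equal to the whole spaces. Where $\mathcal F_\nu(x^{-\nu})\neq\emptyset$, put $p=x^\nu-\sum_jv_j$ and $G_\nu=p-\operatorname{prox}_\nu(p,x^{-\nu})$. Then*

$$
\nabla_{x^\nu}\ell_\nu=G_\nu,\qquad \nabla_{u_j^\nu}\ell_\nu=-G_\nu-Jv_j. \tag{3}
$$

*Under Assumption 2, $\operatorname{prox}_\nu$ is continuous and, with $q=1/(1+\sigma)$,*

$$
\|\operatorname{prox}_\nu(p,y)-B_\nu(y)\|\le q\|p-B_\nu(y)\|. \tag{4}
$$

*If Assumption 2 holds near an equilibrium, so do these last two conclusions.*

*Proof.* See Appendix A.

## 3 Algorithm

### 3.1 Description of the Algorithm

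**Algorithm 1.** Given Lagrangians $\ell_\nu$ and parameters $\gamma_\nu,\beta_\nu>0$, repeat the following steps, each simultaneously for all players.

- **Step 1.** $x^{\nu,k+1}=P_{Y_\nu}\big[x^{\nu,k}-\gamma_\nu^{-1}\nabla_{x^\nu}\ell_\nu(x^k,\lambda^{\nu,k})\big]$.
- **Step 2.** $\lambda^{\nu,k+1}=P_{\Lambda_\nu}\big[\lambda^{\nu,k}+\beta_\nu^{-1}\nabla_{\lambda^\nu}\ell_\nu(x^{k+1},\lambda^{\nu,k})\big]$.

Players observe their rivals' strategies but not their multipliers. With ordinary Lagrangians, this is the method of [12] with its inner problem solved exactly and its descent test omitted. Indeed, the updates in [12] keep $z^\nu=0$ and $\mu^\nu=\lambda^\nu$.

### 3.2 Construction of the Shifts

**Definition 4.** A *deformation* of $B$ is a family of maps $B^t=(B^t_\nu(x^{-\nu}))_\nu$, $t\in[0,1]$, with three properties.

1. $B^0=0$ and $B^1=B$.
2. $\operatorname{Lip}(B^t-B^s)\to0$ uniformly as $|t-s|\to0$.
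3. For some $\kappa\ge1$ and all $t,x,x'$,
$$\|x-x'\|\le\kappa\,\|(x-B^t(x))-(x'-B^t(x'))\|.$$

Given a deformation, choose $J$ so large that the maps $\phi_j=B^{j/J}-B^{(j-1)/J}$ satisfy $\operatorname{Lip}(\phi_j)\le1/(2\kappa)$. Use their blocks as the shifts in (2), and set

$$
\varepsilon=\frac{25^{-J}}{96},\qquad h_j=(1-q)\varepsilon^j\quad(0\le j\le J),\qquad u_j^\nu=\sqrt{h_j/J}\;\lambda_j^\nu. \tag{5}
$$

We run Algorithm 1 in the variables $\lambda_j^\nu$ with $\gamma_\nu=\beta_\nu=1$. Each layer of multipliers restores one increment of the deformation, more slowly than the preceding layer.

## 4 Convergence Analysis

The analysis has three steps.

1. We show that stability forces index $+1$ (Theorem 1).
2. We show that a deformation yields convergence (Theorem 2), and that linear deformations exist whenever the sign is right (Lemma 2).
3. We derive exact criteria for single games, for classes of games, and for rescaled constraints (Theorems 3–5).

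### 4.1 Key Properties of Algorithm 1

**Theorem 1 (Obstruction).** *Let $B$ be continuous near an isolated equilibrium $x^*$. Take any Lagrangians whose gradients in $(x^\nu,\lambda^\nu)$ are continuous near $w^*=(x^*,\lambda^*)$, and any positive parameters. If $w^*$ is an asymptotically stable fixed point of Algorithm 1, then $\operatorname{ind}(x^*)=+1$.*

*Proof.* See Appendix B.1.

**Theorem 2 (Global Convergence).** *Suppose that Assumption 2 holds and that $B$ has a deformation. Then the game has a unique equilibrium. With the Lagrangians of Section 3.2, Algorithm 1 converges linearly to it and its multipliers from every primal-dual starting point.*

*Proof.* See Appendix B.2.

**Lemma 2.** *The set $\{Z\in\mathcal Z:\det(I-Z)>0\}$ is path-connected.*

*Proof.* See Appendix B.3.

### 4.2 Main Results

**Theorem 3 (Index Theorem).**

*(a) Let $x^*$ be a regular equilibrium. Some Lagrangians with locally continuous gradients, and some parameters, make a point $(x^*,\lambda^*)$ asymptotically stable if and only if $\operatorname{ind}(x^*)=+1$. In that case local convergence can be made linear.*

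*(b) Let Assumption 2 hold. Let $\mathcal K=\prod_\nu\mathcal K_\nu\subset\mathcal Z$ be a compact convex set on which $I-Z$ is nonsingular, and suppose that $DB_\nu\in\mathcal K_\nu$ almost everywhere. Then the equilibrium is unique, and its index is the sign of $\det(I-Z)$ on $\mathcal K$. If this sign is positive, some Lagrangians give linear convergence from every starting point.*

*Proof.* See Appendix C.1.

These Lagrangians are adapted to the game. We next ask when one formula, applied by each player to her own data, serves a whole class.

For $Z\in\mathcal Z$ and $b\in\mathbb R^n$, let $\Gamma(Z,b)$ be the game in which player $\nu$ has zero cost and the constraint $x^\nu=Z_\nu x^{-\nu}+b^\nu$. Everything below also holds if this constraint is replaced by the cost $\frac12\|x^\nu-Z_\nu x^{-\nu}-b^\nu\|^2$.

**Definition 5.** A *formula* on a compact set $\mathcal C\subset\mathcal Z$ assigns to each player's data $(Z_\nu,b^\nu)$ the parameters $\gamma_\nu,\beta_\nu$ and a $C^2$ Lagrangian with a fixed number of multipliers. For $b^\nu=0$ and $x^{-\nu}=0$ we require two properties.

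1. The Lagrangian has an interior saddle point at which its Hessian in $(x^\nu,\lambda^\nu)$ is nonsingular.
2. The full Hessian at this point, and the parameters, depend continuously on $Z_\nu$.

**Theorem 4 (Classes of Games).** *For a compact set $\mathcal C\subset\mathcal Z$, the following are equivalent.*

*(a) For some formula and every $Z\in\mathcal C$, the Jacobian of Algorithm 1 at the equilibrium of $\Gamma(Z,0)$ has spectral radius less than one.*

*(b) There are continuous maps $(t,Z_\nu)\mapsto Z_\nu^t$, one for each player, such that $Z^0=0$, $Z^1=Z$ and $\det(I-Z^t)\neq0$ for all $Z\in\mathcal C$ and $t\in[0,1]$.*

*(c) Some formula gives linear convergence from every starting point on every $\Gamma(Z,b)$ with $Z\in\mathcal C$.*

*Proof.* See Appendix C.2.

**Corollary 1.** *Fix $n_1,\dots,n_N$. Every compact subset of $\{Z\in\mathcal Z:\det(I-Z)>0\}$ has a successful formula if and only if $N=2$ and $\min(n_1,n_2)=1$. In all other cases some circle of index $+1$ games has none, even if each Lagrangian may depend continuously on the entire game.*

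*Proof.* See Appendix C.3.

The last result needs no additional multipliers and no proximal subproblems.

**Theorem 5 (Rescaling).** *Let all $n_\nu=1$, let the data be $C^2$, and let $x^*$ be an equilibrium in the interior of $\prod_\nu\mathcal X_\nu$. Suppose that each player has exactly one active constraint $g^\nu$, with $\partial_\nu g^\nu(x^*)\ne0$ and a positive multiplier, and that $\det(I-DB(x^*))\neq0$.*

*Then $\operatorname{ind}(x^*)=+1$ if and only if there are vectors $a_\nu$ and numbers $c_\nu,\rho_\nu>0$ with the following property. After $g^\nu$ is replaced by*

$$
\tilde g^\nu(x)=c_\nu\,e^{a_\nu^T(x^{-\nu}-x^{-\nu,*})}\,\frac{e^{\rho_\nu g^\nu(x)}-1}{\rho_\nu}, \tag{6}
$$

*Algorithm 1 with ordinary Lagrangians is asymptotically stable at $x^*$ and its multipliers, for all sufficiently large common values $\gamma_\nu=\beta_\nu=\gamma$.*

*Proof.* See Appendix C.4.

The function $\tilde g^\nu$ is a positive function times $g^\nu$ and is convex in $x^\nu$, so the game is unchanged. The replacement is available because general GNEPs allow constraints that are non-shared and nonconvex in the rivals' variables.

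## 5 Illustrative Examples

**Example 1 revisited.** Here $\det(I-DB)=(-3)^d$, so Theorem 1 excludes asymptotic stability for odd $d$. For even $d$, identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and take

$$
B_1^t(y)=2te^{i\pi(1-t)}y,\qquad B_2^t(y)=2ty.
$$

The product of the two coefficients never equals $1$, so Theorem 2 gives global convergence. By Theorem 3(b), suitable Lagrangians still exist if $B_1$ is perturbed by any map with Lipschitz constant below $3/2$, provided Assumption 2 is preserved.

**Example 2 revisited.** Each copy has index $-1$, and the four-player game has index $+1$. With the constraints as written, the iteration splits into two parts and is not asymptotically stable for any parameters. Theorem 5 stabilizes it. The rescaling must couple the two copies, although their costs and feasible sets are unrelated.

**A circle of games.** Let $B_1(y)=(I-R_\varphi)y$ and $B_2(y)=y$ on $\mathbb R^2$, where $R_\varphi$ is the rotation by $\varphi$. Every member has index $+1$, but Appendix C.3 shows that no formula covers the circle. Every proper closed arc does have a formula: slide $\varphi$ along the arc to one endpoint, and then apply Lemma 2.

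## 6 Conclusions

At a regular equilibrium, the index is the only obstruction to stability that survives every change of Lagrangian. For compact classes of affine games, a successful formula exists exactly when the players can privately deform the class to decoupled games.

These are existence and impossibility results. The rate obtained from (5) is very slow, and we make no claim of efficiency. Our global theorem also requires a deformation. We do not know whether a unique regular equilibrium of index $+1$ always admits globally convergent Lagrangians.

## Appendix A. Proof of Lemma 1

Fix $y=x^{-\nu}$ with $\mathcal F_\nu(y)\ne\emptyset$. The minimum in (2) is convex in $x^\nu$, being a partial minimum of a jointly convex function. It is concave in $u^\nu$, being an infimum of affine functions. The last term of (2) is also concave.

That term vanishes when all $v_j$ coincide, and this leaves $s=\sum_jv_j$ arbitrary. Put $\psi(z)=f_\nu(x^\nu+z,y)+\frac12\|z\|^2$. By biconjugation,

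$$
\sup_{u^\nu}\ell_\nu=\sup_s\min_z\{\psi(z)+s^Tz\}=\psi(0)=f_\nu(x).
$$

Completing the square gives $\ell_\nu=\mathrm{env}(p)-\frac J2\sum_j\|v_j\|^2$, where $\mathrm{env}$ is the Moreau envelope of $f_\nu(\cdot,y)$. Since $\nabla\mathrm{env}(p)=p-\operatorname{prox}_\nu(p,y)$, we obtain (3).

Let $\hat p=\operatorname{prox}_\nu(p,y)$ and $b=B_\nu(y)$. As $p-\hat p$ is a subgradient at $\hat p$,

$$
(p-\hat p)^T(\hat p-b)\ge f_\nu(\hat p,y)-f_\nu(b,y)\ge\sigma\|\hat p-b\|^2.
$$

Adding $\|\hat p-b\|^2$ to both sides and using Cauchy–Schwarz gives (4). Nonexpansiveness always gives $\|\hat p-b\|\le\|p-b\|$, so the argument also works locally.

The same bound shows that $\operatorname{prox}_\nu$ is locally bounded. Its graph is closed, because the data are continuous and $\mathcal F_\nu$ is lower semicontinuous. Hence it is continuous. ∎

## Appendix B. Proofs of the Key Properties

### B.1 Proof of Theorem 1

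We use the fact that an asymptotically stable fixed point of a continuous map in Euclidean space has fixed-point index one [13, §39]. It therefore suffices to show that the index of the iteration map $\Psi$ at $w^*$ equals $\operatorname{ind}(x^*)$.

Put $w^\nu=(x^\nu,\lambda^\nu)$, $W=\prod_\nu(Y_\nu\times\Lambda_\nu)$ and $T_\nu=(\nabla_{x^\nu}\ell_\nu,-\nabla_{\lambda^\nu}\ell_\nu)$. For fixed $x^{-\nu}$, the map $T_\nu$ is monotone in $w^\nu$. A point is fixed by $\Psi$ exactly when every $w^\nu$ is a saddle point of $\ell_\nu$ given $x^{-\nu}$.

*Nearby saddle points.* At $x^{-\nu,*}$, player $\nu$'s saddle points form a convex set, and all have primal part $x^{\nu,*}$. Substituting any of them for $w^{\nu,*}$ gives a fixed point of $\Psi$, since her multipliers do not affect her rivals. As $w^*$ is isolated, this set is $\{w^{\nu,*}\}$.

Restrict her saddle problem to a small compact convex product neighborhood of $w^{\nu,*}$ in $Y_\nu\times\Lambda_\nu$. The restricted problem always has a solution, and a solution away from the added boundary solves the unrestricted problem. At $x^{-\nu,*}$ the restricted solution set is convex, so it is again $\{w^{\nu,*}\}$. By compactness, restricted solutions tend to $w^{\nu,*}$ as $x^{-\nu}\to x^{-\nu,*}$.

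We can thus choose small $R>0$ and then $r>0$ with the following properties.

- The set $U=\{\|x-x^*\|\le r,\ \|\lambda^\nu-\lambda^{\nu,*}\|\le R\ \ \forall\nu\}$ contains no other fixed point of $\Psi$.
- The ball $\|x-x^*\|\le r$ contains no other equilibrium.
- For $x$ in this ball, each player has a saddle point $\bar w^\nu=(B_\nu(x^{-\nu}),\bar\lambda^\nu)$ with $\|\bar\lambda^\nu-\lambda^{\nu,*}\|\le R/2$.

*Homotopy.* Move the point at which Step 2 is evaluated linearly from $x^{k+1}$ to $x^k$. This does not change the fixed points. It deforms $\Psi$ into $w\mapsto P_W[w-\Theta T(w)]$, where $\Theta$ is the diagonal matrix of step sizes.

Next replace $T$ by

$$
H_t(w)=(1-t)T(w)+t\big(x-B(x),\ \epsilon(\lambda-\lambda^*)\big),\qquad t\in[0,1].
$$

Let $w\in U$ be a fixed point for some $t>0$. Then $H_{t,\nu}(w)^T(w^\nu-\bar w^\nu)\le0$. Monotonicity and the saddle property of $\bar w^\nu$ give $T_\nu(w)^T(w^\nu-\bar w^\nu)\ge0$. Therefore

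$$
\|x^\nu-B_\nu(x^{-\nu})\|^2+\epsilon(\lambda^\nu-\lambda^{\nu,*})^T(\lambda^\nu-\bar\lambda^\nu)\le0.
$$

It follows that $\|\lambda^\nu-\lambda^{\nu,*}\|\le R/2$ and $\|x-B(x)\|^2\le N\epsilon R^2$. Choose $\epsilon>0$ with $N\epsilon R^2<\min_{\|x-x^*\|=r}\|x-B(x)\|^2$. Then no fixed point reaches $\partial U$.

At $t=1$ the fixed points do not depend on the positive step sizes. Deform the primal steps to $1$ and the dual steps to $1/\epsilon$. The resulting map is $(x,\lambda)\mapsto(B(x),\lambda^*)$, whose index is $\operatorname{ind}(x^*)$. ∎

### B.2 Proof of Theorem 2

Each $I-B^t$ is continuous and injective, and has closed range. By invariance of domain it is a bijection of $\mathbb R^n$, and its inverse is $\kappa$-Lipschitz. In particular, the equilibrium $x^*$ exists and is unique. Write $R_j=(I-B^{j/J})^{-1}$.

*Error variables.* Stack the players' variables and define

$$
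X_j=R_j\Big(\sum_{i>j}u_i\Big)\quad(0\le j\le J),\qquad e_0=x-X_0,\qquad e_j=u_j-\phi_j(X_j)\quad(j\ge1).
$$

Thus $X_0=\sum_iu_i$ and $X_J=x^*$. For $j\geq1$ we have $X_j=R_{j-1}\big(\phi_j(X_j)+\sum_{i>j}u_i\big)$, so

$$
\|X_{j-1}-X_j\|\le\kappa\|e_j\|. \tag{7}
$$

Let $V=\max_{0\le j\le J}25^{-j}\|e_j\|$, and let $w^*$ be the point with $x=x^*$ and $u_j=\phi_j(x^*)$. The $e_j$ are Lipschitz functions that vanish at $w^*$. Conversely, (7) bounds each $\|X_j-x^*\|$, and hence $\|w-w^*\|$, by a constant times $V$. So $V$ is comparable to $\|w-w^*\|$, and it suffices to show that $V$ contracts.

*One iteration.* A superscript $+$ denotes the next iterate. Since $\sum_j\phi_j=B$, the point $p$ of Lemma 1 satisfies $p-B(x)=e_0$. By (3) and (4), $x^+=x-G(x,u)$ and $\|G(x,u)-e_0\|\le q\|e_0\|$. Applying (4) at $(x^+,u)$ as well gives

$$
\|x^+-X_0\|\le q\|e_0\|,\qquad \|G(x^+,u)\|\le2\|e_0\|. \tag{8}
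$$

By (3) and (5), Step 2 reads

$$
u_j^+=u_j-h_je_j+h_j\omega_j,\qquad \omega_j=\phi_j(x^+)-\phi_j(X_j)-G(x^+,u)/J.
$$

From (7), (8) and $\operatorname{Lip}(\phi_j)\le1/(2\kappa)$ we obtain

$$
\|\omega_j\|\le\tfrac12\|e_j\|+3\sum_{i<j}\|e_i\|,\qquad \|u_j^+-u_j\|\le3h_j\sum_{i=0}^J\|e_i\|.
$$

Moreover, $X_0$ moves by at most $\sum_{i>0}\|u_i^+-u_i\|$, and $\phi_j(X_j)$ moves by at most $\sum_{i>j}\|u_i^+-u_i\|$. Since $\sum_{i>j}h_i\le2\varepsilon h_j$ and $q=1-h_0$, for every $0\le j\le J$ we have

$$
\|e_j^+\|\le\Big(1-\frac{h_j}2\Big)\|e_j\|+3h_j\sum_{i<j}\|e_i\|+6\varepsilon h_j\sum_{i=0}^J\|e_i\|.
$$

Now $\sum_{i<j}25^i\le25^j/24$ and $6\varepsilon\sum_{i\le J}25^i\le1/8$. Each of the last two terms is thus at most $h_j25^jV/8$, and

$$
V^+\le(1-h_J/4)\,V.\qquad∎
$$

### B.3 Proof of Lemma 2

We join $Z$ to $0$ by induction on $n$. With a single block, $Z=0$. Otherwise write

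$$
I-Z=\begin{pmatrix}1&-r^T\\-c&A\end{pmatrix},\qquad \det(I-Z)=m-r^T\operatorname{adj}(A)c,\qquad m=\det A.
$$

The vectors $r,c$ range freely over the subspace $O$ of vectors that vanish on the first player's remaining coordinates. Small perturbations within $\mathcal Z$ preserve positivity of the determinant, so we may assume $m\ne0$.

If $m>0$, shrink $r$ to zero and then $c$ to zero. The determinant is affine in $r$ and stays positive. Now apply the induction hypothesis to $A$.

Suppose that $m<0$. Since $m=1$ at $A=I$, it is a nonconstant polynomial in the free entries of $A$. After a small perturbation, some free entry has a nonzero cofactor. Varying that entry gives a segment $A_t$, $t\in[0,1]$, on which $m_t=\det A_t$ vanishes at exactly one point $t_0$ and ends positive. The cofactor is unchanged, so $\operatorname{adj}(A_{t_0})\ne0$.

A nonzero row of $\operatorname{adj}(A_{t_0})$ is a left null vector of $A_{t_0}$. It cannot be supported on the first player's coordinates, because the corresponding diagonal block is the identity. After a small perturbation of $c\in O$, we therefore have $\xi_t:=\operatorname{adj}(A_t)c\neq0$ at $t_0$, and hence at every $t$.

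Since $A_t\xi_t=m_tc\in O$, the same identity block shows that $P_O\xi_t\ne0$. For large $M$, the choice $r_t=-MP_O\xi_t$ gives the determinant $m_t+M\|P_O\xi_t\|^2>0$ for all $t$. Move $r$ linearly to $r_0$ and then follow $(r_t,A_t)$. This leads to the case $m>0$. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 3

*(b)* By the mean value theorem for Lipschitz maps [3, §2.6], any $x,x'$ satisfy $B(x)-B(x')=Z(x-x')$ for some $Z\in\mathcal K$. Fix $\bar Z\in\mathcal K$. By convexity, the same holds for each map $(1-t)\bar Zx+tB(x)$.

These maps satisfy property 3 of Definition 4 with $\kappa=\max\{1,\max_{\mathcal K}\|(I-Z)^{-1}\|\}$. Hence $I-B$ is a homeomorphism that is properly homotopic to $I-\bar Z$. This gives uniqueness and the value of the index.

If the determinant is positive, Lemma 2 joins $0$ to $\bar Z$. Following this path and then the segment above gives a deformation of $B$. Theorem 2 applies.

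*(a)* Let $\mathcal K_\nu$ be the closed $\delta$-neighborhood of the Clarke Jacobian of $B_\nu$ at $y^*=x^{-\nu,*}$. For small $\delta$, the matrix $I-Z$ is nonsingular on $\prod_\nu\mathcal K_\nu$. By upper semicontinuity [3, §2.6], $DB_\nu$ lies in the $\delta/2$-neighborhood almost everywhere near $y^*$.

Let $A_\nu$ be affine, with $A_\nu(y^*)=x^{\nu,*}$ and slope in that Clarke Jacobian. Put

$$
\hat B_\nu=A_\nu+\chi\,(B_\nu-A_\nu).
$$

Here $\chi$ takes values in $[0,1]$, has small support, and equals $1$ near $y^*$. Taking $\chi$ piecewise linear in $\log\|y-y^*\|$ makes $\|y-y^*\|\,\|\nabla\chi(y)\|$ as small as we wish. Then $D\hat B_\nu\in\mathcal K_\nu$ almost everywhere.

Since $\hat B=B$ near $x^*$, the argument for (b) shows that $x^*$ is isolated and has the index stated in Definition 2. Necessity now follows from Theorem 1.

If the index is $+1$, then $\hat B$ has a deformation. Use it to define the shifts in (2), keeping the original $f_\nu$. By Lemma 1, these are Lagrangians of the original game with locally continuous gradients, and (4) holds near $x^*$ with $\hat B$ in place of $B$. The estimates of Appendix B.2 therefore hold on a small sublevel set of $V$, which they show to be invariant. This gives local linear convergence. ∎

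### C.2 Proof of Theorem 4

*(a) ⇒ (b).* Fix a player and linearize her update at the equilibrium. Writing $x,\lambda,y$ for deviations of $x^\nu,\lambda^\nu,x^{-\nu}$, we get

$$
x^+=x-\gamma^{-1}(Hx+C^T\lambda+Py),\qquad \lambda^+=\lambda+\beta^{-1}(Cx^+-Q\lambda+Ry^+),
$$

with $H,Q\succeq0$. For $t\in[0,1]$, consider the system

$$
\begin{pmatrix}(1-t)\gamma I+tH&tC^T\\-C&(1-t)\beta I+tQ\end{pmatrix}\begin{pmatrix}x\\\lambda\end{pmatrix}=\begin{pmatrix}-tPy\\Ry\end{pmatrix}. \tag{9}
$$

Its matrix is nonsingular for every $t$. At $t=0$ it is triangular with positive diagonal. At $t=1$ nonsingularity is part of Definition 5. For $0<t<1$, multiplying the second block row by $t$ gives a matrix with positive definite symmetric part.

Define $Z_\nu^t$ by $x=Z_\nu^ty$. It is continuous in $(t,Z_\nu)$, and $Z_\nu^0=0$. At $t=1$, (9) is the derivative of the saddle-point equations with respect to $y$. The primal part of a saddle point is the best response, so $Z_\nu^1=Z_\nu$.

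Suppose that $I-Z^t$ has a nonzero kernel vector for some $t\in(0,1]$. Attach to it the multipliers given by (9). Substitution shows that the result is an eigenvector of the linearized iteration with eigenvalue $1/t\ge1$. This contradicts (a).

*(b) ⇒ (c).* Use the deformation $B^t(x)=Z^tx+tb$. By compactness, the same $\kappa$ and $J$ serve all of $\mathcal C$, and Assumption 2 holds with $\sigma=1/2$.

The Lagrangians of Section 3.2 are then quadratic, with coefficients that depend continuously on each player's own data. For fixed $x^{-\nu}$, the saddle equations are $G_\nu=0$ and $v_j=0$. They have a unique solution, so the Hessian in $(x^\nu,\lambda^\nu)$ is nonsingular. We thus have a formula, and Theorem 2 gives (c).

*(c) ⇒ (a).* Let $\Psi$ be the iteration map. Linear convergence gives $\|D\Psi(w^*)^k\|\le C\rho^k$ for every $k$. ∎

### C.3 Proof of Corollary 1

If $N=2$ and $n_1=1$, then $Z_1Z_2$ is a scalar less than $1$. Hence $\det(I-tZ)=1-t^2Z_1Z_2>0$ on $[0,1]$, and Theorem 4(b) holds. The case $n_2=1$ is symmetric.

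Otherwise, there are two players with at least two coordinates each, or there are three players. On four or three such coordinates, respectively, define $I-Z(\varphi)$ as

$$
\begin{pmatrix}I&R_\varphi-I\\-I&I\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}R_\varphi+\mathbf 1r^T&\mathbf 1\\r^T&1\end{pmatrix},
$$

where $\mathbf 1=(1,1)^T$ and $r=(1-\cos\varphi)\mathbf 1$. Extend by the identity on the other coordinates. In both cases $Z(\varphi)\in\mathcal Z$.

The Schur complement of the lower right block is $R_\varphi$. Thus $I-Z(\varphi)=U(\varphi)(R_\varphi\oplus I)L(\varphi)$ with unitriangular $U$ and $L$. Its determinant is $1$, and the loop is homotopic to $R_\varphi\oplus I$. This is the nontrivial element of $\pi_1(GL^+(n))=\mathbb Z/2$.

A successful formula would contract this loop through the matrices $I-Z^t$ obtained from (9). That argument is unchanged if the coefficients depend continuously on all of $Z$. ∎

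### C.4 Proof of Theorem 5

Near $x^*$, the best response is the solution of $g^\nu(\cdot,x^{-\nu})=0$. Necessity therefore follows from Theorem 1.

For sufficiency, flip coordinates and scale the constraints so that $\partial_\nu g^\nu(x^*)=1$. Then $A:=Dg(x^*)=I-DB(x^*)$ has unit diagonal and positive determinant.

*Step 1: there is a symmetric $S\succ0$ such that $AS^{-1}$ has positive leading principal minors.* If $A=I$, take $S=I$. Otherwise, reorder the players so that $A_{1N}\ne0$.

Let $\mathcal A_k$ and $\mathcal E_k$ be the spans of the first $k$ rows of $A$ and of $I$. For $k<N$ they differ, so $\dim(\mathcal A_k\cap\mathcal E_k)\le k-1$.

We choose the columns $v_1,\dots,v_N$ of a matrix $V$ so that both $V$ and $AV$ have positive leading minors. Suppose this holds up to order $k-1$. The two minors of order $k$ are nonzero linear functionals of $v_k$. They belong to $\mathcal E_k$ and $\mathcal A_k$, respectively, and both vanish on $v_1,\dots,v_{k-1}$.

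If $k<N$, perturb the earlier columns slightly so that no nonzero element of $\mathcal A_k\cap\mathcal E_k$ vanishes on all of them. The two functionals are then not proportional, so some $v_k$ makes both positive. If $k=N$, their ratio is $\det A>0$, and again both can be made positive.

Factor $V=LU$, with $L$ lower unitriangular and $U$ upper triangular with positive diagonal. Set $S^{-1}=LL^T$. Then $AS^{-1}=(AV)(U^{-1}L^T)$ has positive leading minors.

The Fisher–Fuller theorem [1, 7] states that a real matrix with positive leading principal minors has only positive eigenvalues after multiplication by a suitable positive diagonal matrix. Choose such a matrix $E$ for $AS^{-1}$. These properties persist if $S$ is multiplied by a positive number.

*Step 2: realizing $S$.* Let $\lambda_\nu^*>0$ be the original multipliers. Let $M$ be the Jacobian at $x^*$ of $(\partial_\nu\theta_\nu+\lambda_\nu^*\partial_\nu g^\nu)_\nu$. After the replacement (6), the multiplier is $\lambda_\nu^*/c_\nu$, and row $\nu$ of this Jacobian becomes

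$$
M_\nu+\lambda_\nu^*(\rho_\nu A_\nu+a_\nu^T),
$$

where $a_\nu$ is extended by a zero in position $\nu$. Scale $S$ so that $S_{\nu\nu}>M_{\nu\nu}$ for all $\nu$. Choose $\rho_\nu>0$ to match the diagonal entry of $S$, and $a_\nu$ to match the other entries. Finally, take $C=\operatorname{diag}(c_\nu)$ with $C^2=\delta E$.

*Step 3: stability.* Near the fixed point, the inactive multipliers are set to zero in one iteration. In the remaining variables, the Jacobian of Algorithm 1 is

$$
I+\gamma^{-1}\mathcal J+O(\gamma^{-2}),\qquad \mathcal J=\begin{pmatrix}-S&-C\\CA&0\end{pmatrix}.
$$

The characteristic polynomial of $\mathcal J$ is $\det(s^2I+sS+\delta EA)$. As $\delta\to0$, $N$ of its roots tend to the eigenvalues of $-S$. Substituting $s=\delta\tau$ shows that the other $N$ roots, divided by $\delta$, tend to the eigenvalues of $-EAS^{-1}$.

All these limits are negative. For small $\delta$, every eigenvalue of $\mathcal J$ therefore has negative real part. The Jacobian of Algorithm 1 then has spectral radius less than one for all sufficiently large $\gamma$. ∎
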